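# THE COST OF VERIFYING CONVEXITY OF A VARIATIONAL PROBLEM BY A SINGLE JACOBI SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the action $\int_0^T(\frac m2|\dot x|^2-U(t,x))\,dt$ on curves in $R^n$ with fixed ends, where $U$ is convex in $x$ and has a bounded continuous Hessian. We compare the least mass $m$ at which the action is convex with the least mass at which one linear Jacobi system verifies this. The supremum of their ratio is exactly $C_n$, the square of the largest Gaussian cotype 2 constant of an $n$-dimensional normed space. We prove that $C_2=2\pi/(\pi+2)$ and $C_n\sim n/(2\ln n)$. The same asymptotic formula holds when $U$ may be a convex function of $(x,\dot x)$. Without convexity of $U$ the ratio is unbounded for every $n\ge2$.

Throughout, spaces are real and $|\cdot|$ is the Euclidean norm. A quadratic form is identified with its symmetric matrix, and $M[y]=(My,y)$. For a seminorm $p$, the notation $M\ge p^2$ means that $M[y]\ge p(y)^2$ for all $y$. We write $g$ for a standard Gaussian vector and $\xi$ for a standard normal variable.

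B. T. Polyak ([1], Theorem 10) gave two tests for strong convexity of the functional in the simplest variational problem. The first compares the integrand with one quadratic form and calls for one Jacobi equation. The second calls for a Jacobi equation along every curve. We ask how much the first test loses for curves in $R^n$, when the comparison form may be any matrix function of time. Theorems 3 and 4 give the answer. Necessary and sufficient conditions for convexity of scalar integrals with integrands $a(x)u^{2k}$ and $a(x)+b(u)$ were found by Dacorogna [2], and that study was continued in [3]. We know of no earlier estimate of the loss. We begin with the constant that governs it.

The **trace** of a seminorm $p$ on $R^n$ is the number

$$\tau(p)=\min\{\operatorname{tr}M:\ M\ge p^2\}.$$

Put

$$C_n=\sup_{p\ne0}\frac{\tau(p)}{\mathbf E\,p(g)^2}.$$

**Lemma 1.** *Let $M$ realize $\tau(p)$. There are finitely many nonzero vectors $y_i$ such that $\sum y_iy_i^T=I$ and $M[y_i]=p(y_i)^2$. In particular, $\tau(p)=\sum p(y_i)^2$. If $z$ lies on one of the lines $Ry_i$, then*

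$$p(y)^2\ge M[y]-M[y-z]\quad\text{for all }y.\tag{1}$$

**Proof.** We use John's contact point argument. The set $Z$ of unit vectors with $M[y]=p(y)^2$ is compact, and it is nonempty by minimality. Suppose that $I/n$ is outside the convex hull of $\{yy^T:y\in Z\}$. Separate the two and subtract a multiple of $I$ from the separating matrix. This gives a symmetric $D$ with $\operatorname{tr}D<0$ and $D[y]>0$ on $Z$. For small $\varepsilon>0$ we then have $M+\varepsilon D\ge p^2$, contrary to minimality. So the $y_i$ exist.

The convex function $p^2$ lies below $M[\cdot]$ and touches it at $z$. Its subgradient at $z$ is therefore $2Mz$, which is (1). ∎

Any system with $\sum y_iy_i^T=I$ satisfies $\sum p(y_i)^2\le\tau(p)$, and $\sum\xi_iy_i$ has the law of $g$ when the $\xi_i$ are independent copies of $\xi$. Hence $C_n$ is the least constant in the inequality $\sum\|y_i\|^2\le C\,\mathbf E\|\sum\xi_iy_i\|^2$ for all normed spaces of dimension at most $n$. In other words, it is the square of their largest Gaussian cotype 2 constant.

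**Theorem 1.** *For every $n$,*

$$\frac{n}{\mathbf E\max_{i\le n}g_i^2}\le C_n\le\frac{n+2}{3}.$$

*Moreover, $C_1=1$, $C_2=2\pi/(\pi+2)$, and*

$$C_n=\frac{n}{2\ln n}\Big(1+O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big),\qquad n\to\infty.$$

**Proof.** If $p(y)=\max|y_i|$ and $M\ge p^2$, every diagonal entry of $M$ is at least 1. This gives the lower bound. Note that

$$\mathbf E\max g_i^2\le 2\ln n+n\int_{2\ln n}^\infty e^{-r/2}dr=2\ln n+2 .$$

For the upper bounds, take the vectors of Lemma 1. Let $\theta$ be independent of $g$ and equal to $y_i/|y_i|$ with probability $|y_i|^2/n$. Then $\mathbf E\,\theta\theta^T=I/n$ and $\mathbf E\,p(\theta)^2=\tau(p)/n$.

Let $w\ge0$ be an even function with $\mathbf E\,w(\xi)=1$, and put $L(g)=\mathbf E_\theta\,w((\theta,g))$. For a unit vector $e$, the conditional mean of $g$ given $(e,g)$ is $(e,g)e$. Jensen's inequality therefore gives

$$\mathbf E\,[p(g)^2L(g)]\ge\frac{\tau(p)}{n}\,\mathbf E\,[\xi^2w(\xi)].\tag{2}$$

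For $w(r)=r^2$ we have $L=|g|^2/n$. Since $|g|$ and $g/|g|$ are independent, the left side of (2) is $\frac{n+2}{n}\mathbf E\,p(g)^2$. Thus $C_n\le(n+2)/3$, and $C_1=1$.

Next we apply the second moment method. Choose $s$ so that $P=\mathbf P(|\xi|\ge s)=(\ln n)^2/n$. Then $s^2=2\ln n-O(\ln\ln n)$. Let $w=1/P$ for $|r|\ge s$, and $w=0$ otherwise. Only even Hermite polynomials occur in the expansion of $w$. By Mehler's formula, for unit vectors $e,e'$,

$$\operatorname{Cov}\big(w((e,g)),\,w((e',g))\big)\le(e,e')^2\,\mathbf E\,w(\xi)^2=(e,e')^2/P.$$

Independent copies $\theta,\theta'$ satisfy $\mathbf E(\theta,\theta')^2=1/n$. Consequently $\mathbf EL=1$ and $\operatorname{Var}L\le1/(nP)=(\ln n)^{-2}$.

There is an absolute constant $c$ such that $(\mathbf E\,p(g)^4)^{1/2}\le c\,\mathbf E\,p(g)^2$ for all seminorms ([4], Corollary 3.2). By (2) and the Cauchy–Schwarz inequality,

$$s^2\,\tau(p)/n\le(1+c/\ln n)\,\mathbf E\,p(g)^2 .$$

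Together with the lower bound, this proves the asymptotic formula.

Finally, let $n=2$. The lines $Ry_i$ divide the set of directions into angles $\alpha_j$ with sum $\pi$. Each $\alpha_j$ is at most $\pi/2$. Otherwise all the lines would make an angle less than $\pi/4$ with some unit vector $e$, and $\sum(y_i,e)^2$ would exceed $\sum(y_i,e^\perp)^2$, contrary to $\sum y_iy_i^T=I$.

Let $z$ be the orthogonal projection of $g$ onto the nearest line, and let $\nu_j,\nu_j'$ be unit normals to the sides of the $j$-th angle. In polar coordinates we find

$$\mathbf E\,(g-z)(g-z)^T=\sum_j\frac{\alpha_j-\sin\alpha_j}{2\pi}\big(\nu_j\nu_j^T+\nu_j'\nu_j'^T\big)\le\sum_j\frac{\alpha_j}{2\pi}\,\kappa(\alpha_j)\,I,$$

where $\kappa(\alpha)=(1-\alpha^{-1}\sin\alpha)(1+\cos\alpha)$.

The function $\kappa$ is nondecreasing on $(0,\pi/2]$. Indeed,

$$\frac{\kappa'}{\kappa}=\frac{\sin\alpha-\alpha\cos\alpha}{\alpha(\alpha-\sin\alpha)}-\tan\frac\alpha2 ,$$

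and the inequalities $\tan\frac r2\le\frac r\alpha\tan\frac\alpha2$ for $r\le\alpha$ and $\tan\frac\alpha2\le1$ give

$$\alpha\tan\frac\alpha2\,(\alpha-\sin\alpha)=\int_0^\alpha\alpha\tan\frac\alpha2\tan\frac r2\,\sin r\,dr\le\int_0^\alpha r\sin r\,dr=\sin\alpha-\alpha\cos\alpha .$$

So $\kappa(\alpha_j)\le1-2/\pi$, and $\mathbf E(g-z)(g-z)^T\le(\frac12-\frac1\pi)I$. Now (1) yields $\mathbf E\,p(g)^2\ge(\frac12+\frac1\pi)\tau(p)$. This matches the lower bound, because $\mathbf E\max(g_1^2,g_2^2)=1+2/\pi$. ∎

The order of growth $n/\ln n$ is known from the local theory of normed spaces (see [5, 6]). We have not met the leading constant or the planar value there. We do not know whether the lower bound in Theorem 1 is an equality for $n\ge3$.

We now pass from one seminorm to a family. Let $\Omega$ be a space with a finite measure $dt$. Let $p_t$, $t\in\Omega$, be seminorms on $R^r$, measurable in $t$, with $p_t(y)\le\Lambda|y|$. A **majorant** is a bounded measurable family of forms $M_t$ with $M_t\ge p_t^2$ almost everywhere. Let $H$ be a linear subspace of $L_2(\Omega;R^r)$, and let $B$ be a nonnegative quadratic form on $H$. For a matrix $\Sigma\ge0$ put

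$$\Phi_t(\Sigma)=\inf\{\operatorname{tr}(M\Sigma):\ M\ge p_t^2\}.$$

**Lemma 2.** *Suppose that for every finite family $\zeta_j\in H$, with $\Sigma_t=\sum\zeta_j(t)\zeta_j(t)^T$,*

$$\int\Phi_t(\Sigma_t)\,dt\le\sum B(\zeta_j).$$

*Then for every $\varepsilon>0$ there is a majorant such that $\int M_t[\zeta(t)]\,dt\le(1+\varepsilon)B(\zeta)$ for all $\zeta\in H$.*

**Proof.** Put $K=(1+1/\varepsilon)\Lambda^2$. The set $\mathcal M$ of majorants with $M_t\le(K+1)I$ is convex and weak* compact in $L_\infty$. If $M\ge p_t^2$, the quadratic form

$$M'[y]=\min_{y'+y''=y}\{(1+\varepsilon)M[y']+K|y''|^2\}$$

satisfies $M'\ge p_t^2$, $M'\le(1+\varepsilon)M$ and $M'\le KI$.

Fix a finite family and $\eta>0$. By the preceding observation, for each $t$ there is a matrix $M_t$ with rational entries such that

$$p_t^2\le M_t\le(K+1)I,\qquad\operatorname{tr}(M_t\Sigma_t)\le(1+\varepsilon)\Phi_t(\Sigma_t)+\eta\operatorname{tr}\Sigma_t .$$

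Taking the first such matrix in a fixed enumeration makes $M_t$ measurable. Integrate and let $\eta\to0$. By compactness, the sum of the weak* continuous affine functions

$$\ell_j(M)=\int M_t[\zeta_j]\,dt-(1+\varepsilon)B(\zeta_j)$$

is nonpositive at some point of $\mathcal M$.

Rescaling the $\zeta_j$ gives the same conclusion for every nonnegative combination of the $\ell_j$. By finite-dimensional separation, the compact convex set $\{(\ell_j(M))_j:M\in\mathcal M\}$ meets the nonpositive orthant. Since the finite family was arbitrary, compactness of $\mathcal M$ gives one $M$ that serves for all $\zeta\in H$. ∎

**Theorem 2.** *If $\int p_t(\zeta(t))^2dt\le B(\zeta)$ on $H$, then for every $C>C_r$ there is a majorant with $\int M_t[\zeta(t)]\,dt\le C\,B(\zeta)$ on $H$.*

**Proof.** For invertible $\Sigma$, the definition of $C_r$ applied to the seminorm $p_t(\Sigma^{1/2}\,\cdot)$ gives

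$$\Phi_t(\Sigma)\le C_r\,\mathbf E\,p_t(\Sigma^{1/2}g)^2.\tag{3}$$

This extends to singular $\Sigma$, since $\Phi_t(\Sigma)\le\Phi_t(\Sigma+\delta I)$ and the right side is continuous in $\Sigma$.

Given a finite family, put $\zeta=\sum\xi_j\zeta_j$. The vector $\zeta(t)$ is Gaussian with covariance $\Sigma_t$, so

$$\int\Phi_t(\Sigma_t)\,dt\le C_r\,\mathbf E\int p_t(\zeta(t))^2dt\le C_r\,\mathbf E\,B(\zeta)=C_r\sum B(\zeta_j).$$

Apply Lemma 2 to the form $C_rB$. ∎

Combining separation with Gaussian averaging in this way goes back to the factorization theorems of Kwapień [7] and Maurey [8]. Gaussian test vectors were used by Ben-Tal and Nemirovski [9] to bound the loss of a tractable test for uncertain matrix inequalities.

We turn to the variational problem. Consider

$$f_m(x)=\int_0^T\Big(\frac m2|\dot x|^2-U(t,x,\dot x)\Big)dt$$

on curves $x:[0,T]\to R^n$ with fixed ends and $\dot x\in L_2$. We assume that $U(t,x,u)$ is continuous, and that its Hessian $U''$ with respect to $(x,u)$ exists and is bounded and continuous. Variations $h$ belong to $H_0^1(0,T;R^n)$.

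The **critical mass** $m_c$ is the infimum of those $m\ge0$ for which $f_m$ is convex. For $m>m_c$ the functional is strongly convex. By [1], Theorem 5, it then has a unique minimum under any consistent closed convex constraints, and every minimizing sequence converges.

The **Jacobi mass** $m_J$ is the infimum of those $m\ge0$ for which there are bounded measurable forms $M_t$ on $R^n\times R^n$ such that

$$U''(t,x,u)\le M_t\ \text{ for a.e. }t\text{ and all }x,u,\qquad\int_0^TM_t[(h,\dot h)]\,dt\le m\int_0^T|\dot h|^2dt\ \text{ for all }h.\tag{4}$$

Clearly $m_c\le m_J$.

If $U$ does not depend on $u$, we call it a **potential**. In that case $M_t$ may be replaced by the form $\min_vM_t[(y,v)]$ in $y$ alone. For $m>0$, condition (4) then says that $U_{xx}\le M_t$ and that the system $m\ddot z+M_tz=0$ has no point in $(0,T)$ conjugate to $0$. This is the matrix version of Polyak's first test.

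**Lemma 3.** *Let $U$ be convex in $(x,u)$, and put $p_t(y,v)^2=\sup_{x,u}U''(t,x,u)[(y,v)]$. The functional $f_m$ is convex if and only if*

$$\int_0^Tp_t(h,\dot h)^2dt\le m\int_0^T|\dot h|^2dt\quad\text{for all }h.\tag{5}$$

*In that case $p_t(0,v)^2\le m|v|^2$ for almost every $t$ and all $v$.*

**Proof.** Each $p_t$ is a supremum of seminorms, hence a seminorm. Convexity of $f_m$ means that $\int U''(t,x,\dot x)[(h,\dot h)]\,dt\le m\int|\dot h|^2dt$ for all $x$ and $h$. So (5) is sufficient.

For necessity we may take $h\in C^1$, by density. Let $(x_l,u_l)$ be a dense sequence in $R^{2n}$. By monotone convergence it suffices to bound

$$\int_0^T\max_{l\le N}U''(t,x_l,u_l)[(h,\dot h)]\,dt\tag{6}$$

for fixed $N$. Divide $[0,T]$ into short intervals. On an interval with left end $a$, choose $l$ attaining the maximum at $a$. Put $x(t)=x_l+u_l(t-a)$ there, except on a small fraction of the interval at each end. Join these pieces linearly to each other and to the prescribed end values.

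On the joins $U''\ge0$. On the remaining pieces we use the uniform continuity of $U''$ on compact sets. As the mesh and the fraction tend to zero, the lower limit of $\int U''(t,x,\dot x)[(h,\dot h)]\,dt$ is at least (6). This proves (5).

For the last assertion, substitute $h=N^{-1}\varphi(t)\,\omega(Nt)\,v$ in (5). Here $\varphi\in C_c^1(0,T)$, and $\omega$ is a periodic sawtooth with slopes $\pm1$. Letting $N\to\infty$ gives $\int\varphi^2p_t(0,v)^2dt\le m|v|^2\int\varphi^2dt$. It remains to vary $\varphi$, and to vary $v$ over a countable dense set. ∎

**Theorem 3.** *If $U$ is a potential convex in $x$, then*

$$m_J\le C_n\,m_c .$$

*If $U(t,x,u)$ is convex in $(x,u)$, then*

$$m_J\le(\sqrt{C_n}+1)^2\,m_c .$$

**Proof.** For a potential, $p_t$ is a seminorm in $y\in R^n$ alone. The first assertion follows from Lemma 3 and Theorem 2.

For the second, take $m>m_c$ and divide $U$ by $m$, so that (5) holds with $m=1$. Given a finite family $h_j$, put $h=\sum\xi_jh_j$. Let $\Sigma_t$ be the covariance of the Gaussian vector $(h(t),\dot h(t))$.

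Fix $t$, and choose a matrix $A$ such that $\dot h(t)-Ah(t)$ is independent of $h(t)$. Put $\tilde p(y)=p_t(y,Ay)$. Then

$$\mathbf E\,|\dot h-Ah|^2\le\mathbf E\,|\dot h|^2,\qquad\mathbf E\,\tilde p(h)^2\le\mathbf E\,p_t(h,\dot h)^2,$$

the latter by Jensen's inequality.

By Lemma 3, $p_t(y,v)\le\tilde p(y)+|v-Ay|$ for almost every $t$. So if $\tilde M\ge\tilde p^2$ and $b>0$, the form

$$(1+b)\tilde M[y]+(1+1/b)\,|v-Ay|^2$$

dominates $p_t^2$. Applying (3) to $\tilde p$, in dimension $n$, we obtain

$$\Phi_t(\Sigma_t)\le(1+b)\,C_n\,\mathbf E\,p_t(h,\dot h)^2+(1+1/b)\,\mathbf E\,|\dot h|^2 .$$

Integrate, use (5), and take $b=C_n^{-1/2}$. The result is

$$\int\Phi_t(\Sigma_t)\,dt\le(\sqrt{C_n}+1)^2\sum\int|\dot h_j|^2dt.$$

Lemma 2, with $H=\{(h,\dot h)\}$, completes the proof. ∎

**Theorem 4.** *Let $T>0$.*

a) *For every $n$ and every $C<C_n$ there is an infinitely differentiable potential, convex in $x$ and with bounded Hessian, for which $m_J>C\,m_c>0$.*

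b) *If $n\ge2$ and convexity of the potential is not required, then $m_c$ can be arbitrarily small while $m_J\ge1$.*

**Proof.** Take a nonzero seminorm $p(y)=\max_i|(a_i,y)|$, defined by finitely many vectors, and orthogonal matrices $R_1,\dots,R_k$. Put

$$\lambda=\frac{\tau(p)}n,\qquad\sigma=\max_{|y|=1}\frac1k\sum_jp(R_jy)^2 .$$

We shall construct potentials for which $m_J/m_c$ is at least $\lambda/\sigma$, up to an arbitrarily small error.

Fix $\varepsilon>0$. Choose $\psi\in C_c^\infty(R)$ with $\psi''(0)=1$ and $-\eta\le\psi''\le1$, where $\eta\max|a_i|^2\le\varepsilon$. This is possible, since any even function in $C_c^\infty$ with zero integral can serve as $\psi''$. Choose $\chi\in C_c^\infty(R^n)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Choose points $z_i$ such that the functions $\chi(x-z_i)$ have disjoint supports. Put

$$V(x)=\varepsilon|x|^2+\delta^2\sum_i\chi(x-z_i)\,\psi\big((a_i,x-z_i)/\delta\big).$$

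On the $i$-th support, $V''=2\varepsilon I+\chi\psi''a_ia_i^T+O(\delta)$. Also $V''(z_i)=2\varepsilon I+a_ia_i^T$, and $V''=2\varepsilon I$ off the supports. Hence for small $\delta$ the function $V$ is convex, and $q(y)^2=\sup_xV''(x)[y]$ satisfies

$$p(y)^2\le q(y)^2\le p(y)^2+3\varepsilon|y|^2 .$$

Let $\varphi\ge0$ be smooth and 1-periodic, with mean $1/k$ and support in $(0,1/k)$ modulo 1. The functions $\rho_j(t)=\varphi(Nt-j/k)$ have disjoint supports. For the potential

$$U(t,x)=\sum_{j=1}^k\rho_j(t)\,V(R_jx)$$

we therefore have $p_t(y)^2=\sum\rho_j(t)\,q(R_jy)^2$. In particular $m_c>0$.

As $N\to\infty$, the $\rho_j$ tend to $1/k$ weak* in $L_\infty$, hence uniformly on compact subsets of $L_1$. The unit ball of $H_0^1$ is compact in $L_2$. It follows that

$$\int_0^Tp_t(h)^2dt\le(\sigma+3\varepsilon)\int_0^T|h|^2dt+\varepsilon_N\int_0^T|\dot h|^2dt,\qquad\varepsilon_N\to0.\tag{7}$$

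By Wirtinger's inequality, $m_c\le(\sigma+3\varepsilon)T^2/\pi^2+\varepsilon_N$.

Now suppose that (4) holds, with $M_t$ a form in $y$ alone. Then $M_t\ge p_t^2$, so $\operatorname{tr}M_t\ge n\lambda\sum\rho_j(t)$. Substitute $h=e_l\sin(\pi t/T)$ in (4), and sum over the coordinate vectors $e_l$:

$$\frac{mn\pi^2}{2T}\ge n\lambda\int_0^T\sum_j\rho_j(t)\sin^2\frac{\pi t}T\,dt=n\lambda\Big(\frac T2+o(1)\Big).\tag{8}$$

Thus $m_J\ge\lambda T^2/\pi^2-o(1)$, and $\liminf_Nm_J/m_c\ge\lambda/(\sigma+3\varepsilon)$.

To prove a), choose $p$ with $\tau(p)>C\,\mathbf E\,p(g)^2$. Both sides are continuous under uniform approximation on the sphere, so $p$ may be taken in the above form. The average of $p(Ry)^2$ over the orthogonal group equals $|y|^2\,\mathbf E\,p(g)^2/n$. By equicontinuity, finite averages approximate it uniformly on $|y|=1$. Hence the $R_j$ can be chosen so that $\lambda/\sigma>C$. Then take $\varepsilon$ small and $N$ large.

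To prove b), note that $C_n>1$ for $n\ge2$. So we can arrange that $c=\sigma+3\varepsilon<\lambda$. Replace $U$ by $U-\frac c2|x|^2$. By (7), the new critical mass is at most $\varepsilon_N$. The computation (8), applied to $M_t+cI$, shows that the new Jacobi mass is at least $(\lambda-c)T^2/\pi^2-o(1)$. Multiplying the potential by a fixed constant finishes the proof. ∎

**Corollary.** *Over nonzero convex potentials (those with $m_c>0$), the supremum of $m_J/m_c$ is exactly $C_n$. For plane curves it is $2\pi/(\pi+2)=1.222\ldots$ Both over convex potentials and over all $U$ convex in $(x,u)$, the supremum is $(1+o(1))\,n/(2\ln n)$.*

The second inequality of Theorem 3 is thus asymptotically sharp. We do not claim that it is sharp for fixed $n$.

Adding a total derivative to the integrand does not reduce the loss. Suppose that $S\in C^3([0,T]\times R^n)$ makes $\frac m2|u|^2-U+S_t+(S_x,u)$ convex in $(x,u)$. Since $U''$ is bounded, letting $|u|\to\infty$ forces $S_{xxx}=0$, so $S_{xx}=W(t)$. Then the forms $M_t[(y,v)]=m|v|^2+2(Wy,v)+\dot W[y]$ satisfy (4), and $m\ge m_J$.

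The loss is caused by the dependence on time. The next theorem bounds it without reference to the dimension.

**Theorem 5.** *Let $U=\sum_{j=1}^k\rho_j(t)V_j(x)$, where the $\rho_j\ge0$ are continuous and the $V_j\in C^2$ are convex with bounded Hessians. Then $m_J\le k\,m_c$. No constant smaller than $k$ is valid in all dimensions.*

**Proof.** Let $\beta_j=\sup_x\|V_j''(x)\|$ and $m>m_c$. Substitute $h=\varphi(t)e$ in (5), discard all terms of the Hessian but the $j$-th, and take the supremum over unit vectors $e$. This gives $\beta_j\int\rho_j\varphi^2dt\le m\int\dot\varphi^2dt$. Hence $M_t=\sum\beta_j\rho_j(t)I$ satisfies (4) with mass $km$.

For sharpness, use the construction of Theorem 4 with $p(y)=\max|y_i|$, so that $\lambda=1$. Take $R_1,\dots,R_k$ independent and Haar distributed. For fixed $k$ and large $n$, with positive probability all scalar products between rows of different matrices are at most $\mu=O(\sqrt{\ln n/n})$ in absolute value. The Gram matrix of any $k$ rows, one from each matrix, then has norm at most $1+(k-1)\mu$. So $k\sigma\le1+(k-1)\mu$, and $\lambda/\sigma$ is at least $k-o(1)$. ∎

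The comparison coefficient in [1] is a scalar function. If one insists on $M_t=\beta(t)I$, the sharp factor for convex potentials is $n$. Indeed, $\beta(t)=\max_{|e|=1}p_t(e)^2$ is at most $\mathbf E\,p_t(g)^2$, and averaging (5) over $h=\varphi(t)g$ gives the factor $n$. The construction of Theorem 4 with $p(y)=|y_1|$ shows that it cannot be lowered, since $\sigma$ can be taken close to $1/n$ while $\beta(t)\ge\sum\rho_j(t)$. Passing to matrix comparison therefore improves the worst case by the factor $(2+o(1))\ln n$, and no more.
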